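# Beyond the Generalized Tree Distance Loss: The Optimal Margin Exponent of a Label Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

On a label tree, the generalized tree distance loss of Cao, Feng and An (2024) is minimized by the most specific label whose superclass has probability at least $\tau\in[\frac12,1)$. We determine how far this guarantee extends to hierarchies in which a label may have several parents. We measure a $[0,1]$-valued loss on label pairs by its margin: the least regret it assigns to a prediction that is too inaccurate by $\varepsilon$, or that has a descendant exceeding the required accuracy by $\varepsilon$. For every fixed hierarchy and $\tau\in[\frac12,1)$, with all nodes allowed as true labels, the best margin is $\Theta(\varepsilon^{\kappa})$ as $\varepsilon\to0$. Here $\kappa$ is a combinatorial parameter that we call the laminar rank. It equals 1 only for trees, and it equals $m$ for a product of $m$ nontrivial trees. The same exponent governs every test that sees only predictions and true labels. We also prove that the margin can be exponentially small at a small fixed $\varepsilon$ when specificity is measured by level, and that it is $2^{-\Theta(1/\varepsilon)}$ for smallest prediction sets on $\lceil1/\varepsilon\rceil$ classes.

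## 1 Introduction

A hierarchical classifier that is unsure of the exact class can predict a superclass instead. A common rule is to return the most specific superclass that is still likely to be correct (Valmadre, 2022). Ramaswamy et al. (2015) showed that the tree distance loss rewards this rule at accuracy $\frac12$. Cao et al. (2024) added a penalty on the level of the prediction and obtained every accuracy $\tau=\frac{1+c}{2}$ with $c\ge0$. Their loss thus enforces a requirement at each input using only the predicted label and the true label.

Many hierarchies are not trees. WordNet and the Gene Ontology have labels with several parents, and so does any label space that combines two taxonomies. Metrics for such hierarchies exist (Kosmopoulos et al., 2015), and we ask whether any metric can give them the same guarantee. An approximate guarantee is always available, because one can weight the levels on widely separated scales. The real question is how large a penalty a bounded metric can place on violations.

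We answer this question for every hierarchy. Our contributions are as follows:

- For $\tau\in[\frac12,1)$ and a fixed hierarchy whose nodes can all be true labels, the largest penalty that can be guaranteed for violations of size $\varepsilon$ is $\Theta(\varepsilon^\kappa)$, where $\kappa$ is the laminar rank. The exact guarantee is possible only on trees.
- We compute the rank of products of trees. With $K$ labels and at most two children per label, we show that the rank is at most $1+\log_2K$ and can exceed $\log_2K-1$.
- We show that the obstacle is not specific to averaged losses. A classifier that is right at every input and one that is $\varepsilon$-wrong at every input can have confusion matrices within $O(\varepsilon^\kappa)$ of each other.
- If the deepest accurate label is required, the penalty can be exponentially small in $K$ at a small fixed $\varepsilon$. This happens on a tree for each $\tau<\frac12$, and with a single two-parent label for each $\tau\in[\frac12,1)$. For smallest prediction sets on at least $1/\varepsilon$ classes, with $\tau\in[\frac12,1)$ and small $\varepsilon$, the penalty is at most $2^{-\Omega(1/\varepsilon)}$.

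## 2 Background: Hierarchies, Accuracy Guarantees, and Elicitation

This section fixes the setting and reviews the closest earlier results.

**Notations:** A hierarchy $H$ is a finite partially ordered set with a greatest element $r$, the root. We write $v\preceq u$, and say that $u$ is above $v$, if $u$ is $v$ or an ancestor of $v$. Parents and children are defined by the covering relation. As in Cao et al. (2024), every node can be a prediction and a true label. Table 1 lists the remaining notation.

*Table 1: Notation.*

| Symbol | Meaning |
|---|---|
| $K$, $h$ | Number of labels, and largest level (height) |
| $\mathrm{Lev}(v)$ | Length of a longest path from $r$ down to $v$ |
| $T_v$ | Superclass $\{y: y\preceq v\}$ |
| $W_v(p)$ | Probability of $T_v$ under the label distribution $p$ |
| $\tau$, $\alpha$ | Required accuracy, and $\alpha=1-\tau$ |
| $\delta_y$ | Point mass at $y$ |

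A metric is any function $\ell:H\times H\to[0,1]$ of a prediction and a true label. We write
$$\ell(v,p)=\sum_y p_y\,\ell(v,y),\qquad \mathrm{Regret}_\ell(v,p)=\ell(v,p)-\min_u\ell(u,p).$$
A label is optimal at $p$ if its regret is zero.

**Generalized Tree Distance Loss:** On a tree, let $\ell_H^c(v,y)$ be the distance between $v$ and $y$ plus $c\,\mathrm{Lev}(v)$, and let $\tau=\frac{1+c}2$. Theorem 1 of Cao et al. (2024) implies that every optimal label $v$ satisfies
$$W_v(p)\ge\tau\qquad\text{and}\qquad W_u(p)\le\tau\ \text{ for all }u\prec v.\tag{1}$$
Their node-wise representation of the loss can be rearranged as
$$\ell_H^c(v,y)=\mathrm{Lev}(y)-2\sum_{v\preceq u\prec r}\big(\mathbb I(y\in T_u)-\tau\big).\tag{2}$$

Plaud et al. (2025) derive optimal predictions for other given metrics on trees. Deng et al. (2012) trade specificity against an accuracy constraint that is averaged over inputs. Hilfiker et al. (2026) construct scores on general graphs for forecasts of the whole distribution. We fix the requirement (1) and optimize over all metrics on label pairs.

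**Elicitation:** Lambert and Shoham (2009) characterized by power diagrams the finite-valued decision rules that are exactly the optimal rules of some loss. They also showed that guaranteed-coverage intervals are not such a rule, and shortest prediction intervals fail as well (Brehmer and Gneiting, 2021; Fissler et al., 2021). These are the closest earlier lower bounds. They exclude exact elicitation and give no rate for approximate elicitation. Our bounds give rates, and they let the metric favor whichever valid prediction it likes. Maximizing incentives over bounded scores has been studied for other objectives by Li et al. (2022).

## 3 The Best Possible Metric: Margin and Laminar Rank

We first turn (1) into a quantitative requirement.

**Definition 1.** (Margin) A label $v$ is *$\varepsilon$-wrong* at $p$ if $W_v(p)\le\tau-\varepsilon$, or if $W_u(p)\ge\tau+\varepsilon$ for some $u\prec v$. The *margin* of $\ell$ is the infimum of $\mathrm{Regret}_\ell(v,p)$ over all pairs with $v$ $\varepsilon$-wrong at $p$. Let $\gamma(H,\varepsilon)$ be the supremum of the margin over all metrics.

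The metric may depend on $H$, $\tau$ and $\varepsilon$. If its margin is $\gamma>0$, a classifier with excess risk $R$ is $\varepsilon$-wrong on at most an $R/\gamma$ fraction of the inputs, and no smaller constant than $1/\gamma$ works for all distributions.

The margin turns out to depend on how many rounds of tree-shaped splitting are needed to separate all labels.

**Definition 2.** (Laminar rank) A *cut set* is a set $C\subseteq H$ containing $r$ such that any two of the sets $T_t$, $t\in C$, are nested or disjoint. The members of $C$ above any given label form a chain. The *block* $Q_t$ consists of the labels for which the lowest member of this chain is $t$. It is a hierarchy with root $t$ under the induced order.

A single label has rank 0. A hierarchy has rank at most $k$ if it has a cut set whose blocks all have rank at most $k-1$. The least such $k$ is the *laminar rank* $\kappa(H)$.

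Blocks are convex: a label lying between two members of a block belongs to that block. The root and the leaves form a cut set, so $\kappa\le h$ by induction. Also, $\kappa\le1$ exactly when $H$ itself is a cut set, which means that $H$ is a tree.

**Theorem 1.** (Optimal margin) Let $H$ have at least two labels, height $h$ and laminar rank $\kappa$. For $\tau\in[\frac12,1)$ and $0<\varepsilon\le\alpha/3$,
$$\frac{\varepsilon}{h}\Big(\frac{\varepsilon}{2h}\Big)^{\kappa-1}\ \le\ \gamma(H,\varepsilon)\ \le\ 4\varepsilon\Big(\frac{72h\varepsilon}{\tau\alpha}\Big)^{\kappa-1}.$$

**Corollary 1.** For $\tau\in[\frac12,1)$, a metric whose optimal labels always satisfy (1) exists if and only if $H$ is a tree.

Both statements follow from the lemmas of Section 4, as shown in Appendix D.

On a tree, the lower bound is achieved by $\ell^c_H$, after rescaling and subtracting a function of $y$. The smallest hierarchy that is not a tree is the diamond, in which the root has two children that share a child. Its rank is 2, so every metric on it already has margin $O(\varepsilon^2)$. Larger exponents arise in simple families.

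**Theorem 2.** (Values of the rank)

1. A product of $m$ trees, each with at least two nodes and ordered coordinatewise, has rank $m$.
2. If $K\ge2$ and every label has at most two children, then $\kappa\le1+\log_2(K-1)$.
3. For each $j\ge1$, some hierarchy with $2^{j+1}-2$ labels, each with at most two children and at most two parents, has $\kappa\ge j$.

Appendix E contains the proof.

The obstacle persists when true labels must be leaves. Attach three new leaves to each label of $H$ and split its mass equally among them. Each new leaf has mass at most $\frac13\le\tau-\varepsilon$, so it is never optimal for a metric with positive margin. Averaging such a metric over each triple gives a metric on $H$ with at least the same margin. The upper bound of Theorem 1 for $H$ therefore applies to the enlarged problem.

## 4 Nested Tree Metrics and Their Necessity

We first build a metric from $\kappa$ layers of generalized tree distance losses. We then show that every metric with positive margin must separate its scales in the same way.

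### 4.1 Construction

On a cut set, the sum in (2) selects a block. We select a label inside the block by repeating the construction with a much smaller weight, which is the usual way to imitate a lexicographic preference.

**Lemma 1.** (Construction) Under the assumptions of Theorem 1, some metric has margin at least $\frac\varepsilon h(\frac{\varepsilon}{2h})^{\kappa-1}$. If $H$ is a tree, this metric does not depend on $\varepsilon$.

Appendix A contains the proof.

### 4.2 Structure of an Arbitrary Metric

Throughout this subsection, $\tau$ and $\varepsilon$ are as in Theorem 1. Call $\ell$ *sound* if no optimal label is ever $\varepsilon$-wrong. Positive margin implies soundness. For a sound metric, define
$$d(u,y)=\ell(u,y)-\ell(y,y),\qquad \Delta=\max_{u,y}d(u,y),\qquad \phi(v)=d(r,v),\qquad \theta=\frac{4\varepsilon\Delta}{\tau}.$$
Every label other than $y$ is $\varepsilon$-wrong at $\delta_y$. Hence $d(u,y)>0$ for $u\ne y$.

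**Lemma 2.** (Approximate level function) A sound metric has the following properties.

1. For all $u,v$, $\ d(u,v)\ge\phi(v)-\phi(u)-2\theta$.
2. For $v\preceq u$, $\ d(u,v)\le\phi(v)-\phi(u)+2\theta$.
3. If $T_a\cap T_b\ne\emptyset$, some $z$ above both $a$ and $b$ has $\phi(z)\ge\min\{\phi(a),\phi(b)\}-11\theta$.

Appendix B contains the proof.

The first two parts say that $\phi$ acts as a weighted level. The third is the cost of multiple parents: of two overlapping superclasses, one lies at almost the same weighted level as a common ancestor. Labels at which $\phi$ jumps therefore have nested or disjoint superclasses, and they form a cut set.

**Lemma 3.** (Decomposition) For every sound metric there is a cut set such that each block $Q$ satisfies:

1. If $p$ is supported on $Q$, every optimal label at $p$ lies in $Q$.
2. For all $u,v\in Q$, $\ d(u,v)\le\frac{72h\varepsilon}{\tau\alpha}\Delta$.

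Appendix C contains the proof.

Each block is thus a smaller instance of the same problem, on which the range of $d$ has shrunk by a factor of order $h\varepsilon$. Iterating gives the upper bound in Theorem 1.

## 5 Consequences for Evaluation

One might try to avoid Theorem 1 by using a nonlinear function of the confusion matrix, that is, of the joint law of the prediction and the true label. The next result limits all such methods. We write $p_x$ for the conditional label distribution at input $x$.

**Theorem 3.** (Nearly identical confusion matrices) Under the assumptions of Theorem 1, let $\gamma=\gamma(H,\varepsilon)$. Let $\sigma$ be any map from label distributions to labels that is never $\varepsilon$-wrong, and put $f(x)=\sigma(p_x)$.

1. There are a data distribution and a classifier $g$, $\varepsilon$-wrong at every input, such that the confusion matrices of $f$ and $g$ are within total variation distance $2\gamma$.
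2. There are a data distribution and a classifier $g$, $\varepsilon$-wrong with probability $\frac12$, with the following property. A test that receives $N$ independent prediction–label pairs from either $f$ or $g$, and identifies the source with probability at least $\frac23$ in both cases, needs $N\ge\alpha/(54K^2\gamma^2)$.

Appendix F contains the proof.

For fixed $H$ and $\tau$, this gives $N=\Omega(\varepsilon^{-2\kappa})$, even if the test knows the data distribution. The exponent is attained when $f$ is a Bayes classifier of the metric in Lemma 1. If that metric has margin $\gamma_0$, every $g$ that is $\varepsilon$-wrong with probability $\frac12$ has excess risk at least $\gamma_0/2$. By Hoeffding's inequality, comparing the empirical risk with the Bayes risk plus $\gamma_0/4$ succeeds once $N\ge9/\gamma_0^2$.

The obstacle disappears if the classifier reports more than a label. Suppose it reports a path from the root to its prediction, and we take the sum in (2) along that path. An inaccurate endpoint is improved by deleting the last step, and an insufficiently specific one by adding a step. After normalization, the margin is at least $\varepsilon/h$ on every hierarchy.

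## 6 Specificity by Level and by Size

Definition 1 compares a prediction only with its descendants. We now consider two stricter notions of specificity.

### 6.1 The Deepest Accurate Label

Cao et al. (2024) describe their Bayes rule as choosing the accurate label of highest level. Accordingly, define $\gamma^{\rm lev}$ as in Definition 1, with $u\prec v$ replaced by $\mathrm{Lev}(u)>\mathrm{Lev}(v)$. Then $\gamma^{\rm lev}\le\gamma$. On a tree with $\tau\ge\frac12$ the two are equal, because superclasses whose probabilities sum to more than one are nested.

Let $V_m$ be the tree formed by two paths of length $m$ that share only the root. Let $O_m$ be obtained by adding one label whose parents are the two leaves of $V_m$.

**Theorem 4.** (Margin for the level rule) Let $m\ge1$.

1. For every $H$ of height $h\ge1$, $\tau\in(0,1)$ and $0<\varepsilon\le\min\{\tau,\alpha\}$, $\ \gamma^{\rm lev}(H,\varepsilon)\ge\varepsilon(\varepsilon/2)^{h-1}$.
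2. For $\tau\in(0,\frac12)$ and $0<\varepsilon\le\tau/2$, $\ \gamma^{\rm lev}(V_m,\varepsilon)\le4\varepsilon\big(\frac{16\varepsilon}{\tau^2(1-2\tau)}\big)^{m-1}$.
3. For $\tau\in[\frac12,1)$ and $0<\varepsilon\le\alpha/4$, $\ \gamma^{\rm lev}(O_m,\varepsilon)\le(288\varepsilon/\alpha)^m$.

Appendix G contains the proof.

On $V_m$, the exponent therefore jumps from 1 to $m$ as $\tau$ drops below $\frac12$. For the level rule, the range $c\ge0$ of Cao et al. (2024) cannot be enlarged by any choice of metric that keeps a margin linear in $\varepsilon$ on all trees.

### 6.2 The Smallest Accurate Set

Now take $n$ classes and allow every nonempty set $S$ of classes as a prediction. The smallest set with conditional coverage at least $\tau$ is a standard target in conformal classification (Romano et al., 2020). Call $S$ $\varepsilon$-wrong if $p(S)\le\tau-\varepsilon$, or if $p(S')\ge\tau+\varepsilon$ for some $S'$ with $|S'|<|S|$. Let $\gamma^{\rm set}(n,\varepsilon)$ be the best margin over metrics $\ell(S,y)\in[0,1]$.

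**Theorem 5.** (Margin for prediction sets) For $\tau\in[\frac12,1)$, $0<\varepsilon\le\alpha/7$ and $n\ge1/\varepsilon$,
$$\frac1n\,2^{-n-\lceil2/\varepsilon\rceil}\ \le\ \gamma^{\rm set}(n,\varepsilon)\ \le\ 2^{1-\lfloor1/(16\varepsilon)\rfloor}.$$

Appendix H contains the proof.

The proof of Theorem 3(1) applies unchanged to $\gamma^{\rm lev}$ and $\gamma^{\rm set}$. In the setting of Theorem 5, the smallest accurate set and a predictor that is $\varepsilon$-wrong everywhere can thus have set–label distributions within $2^{-\Omega(1/\varepsilon)}$ of each other.

## 7 Conclusion

For $\tau\in[\frac12,1)$, the exact guarantee of the generalized tree distance loss is available only on trees. On any other hierarchy, nesting that loss gives the best possible order of margin, $\varepsilon^\kappa$, and tests based on prediction–label pairs face the same exponent.

Theorem 1 determines the exponent but not the constant. Its two sides differ by a factor of at most $(144h^2/(\tau\alpha))^{\kappa}$. The largest rank of a $K$-label hierarchy with unbounded branching also remains open.

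## References

Brehmer, J. R. and Gneiting, T. (2021). Scoring interval forecasts: Equal-tailed, shortest, and modal interval. *Bernoulli*, 27(3).

Cao, Y., Feng, L., and An, B. (2024). Consistent hierarchical classification with a generalized metric. In *AISTATS*.

Deng, J., Krause, J., Berg, A. C., and Fei-Fei, L. (2012). Hedging your bets: Optimizing accuracy-specificity trade-offs in large scale visual recognition. In *CVPR*.

Fissler, T., Frongillo, R., Hlavinová, J., and Rudloff, B. (2021). Forecast evaluation of quantiles, prediction intervals, and other set-valued functionals. *Electronic Journal of Statistics*, 15(1).

Hilfiker, L., Cincera Brack, N., and Sterchi, M. (2026). Strictly proper scoring rules for node selection tasks on graphs. arXiv:2611.03274.

Kosmopoulos, A., Partalas, I., Gaussier, E., Paliouras, G., and Androutsopoulos, I. (2015). Evaluation measures for hierarchical classification: A unified view and novel approaches. *Data Mining and Knowledge Discovery*, 29(3).

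Lambert, N. and Shoham, Y. (2009). Eliciting truthful answers to multiple-choice questions. In *EC*.

Li, Y., Hartline, J. D., Shan, L., and Wu, Y. (2022). Optimization of scoring rules. In *EC*.

Plaud, R., Perez-Lebel, A., Labeau, M., Saillenfest, A., and Bonald, T. (2025). To each metric its decoding: Post-hoc optimal decision rules of probabilistic hierarchical classifiers. In *ICML*.

Rahman, D. (2012). But who will monitor the monitor? *American Economic Review*, 102(6).

Ramaswamy, H. G., Tewari, A., and Agarwal, S. (2015). Convex calibrated surrogates for hierarchical classification. In *ICML*.

Romano, Y., Sesia, M., and Candès, E. J. (2020). Classification with valid and adaptive coverage. In *NeurIPS*.

Sleator, D. D. and Tarjan, R. E. (1983). A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3).

Valmadre, J. (2022). Hierarchical classification at multiple operating points. In *NeurIPS*.

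## A Proof of Lemma 1

*Proof.* Fix $h$ and put $\beta=\varepsilon/(2h)$. For each hierarchy of height at most $h$ and rank at most $k$, we construct linear forms $U_v(x)$ in $x\in\mathbb R^H$ with two properties.

- The coefficients of $U_v$ lie in $[0,1]$ and are supported on a chain in $\{u:v\preceq u\prec r\}$. In particular $U_r=0$, and at most $h$ coefficients are nonzero.
- Let $x\in[-1,1]^H$ satisfy $x_u\le x_{u'}$ whenever $u\preceq u'$. Suppose that $v\ne r$ and $x_v\le-\varepsilon$, or that $x_u\ge\varepsilon$ for some $u\prec v$. Then some $z$ has $U_z(x)\ge U_v(x)+\varepsilon\beta^{k-1}$.

For a single label, take $U_r=0$; the second property is vacuous. Otherwise take a cut set $C$ whose blocks have rank at most $k-1$. With $U^{t}$ the forms of block $Q_t$, define
$$U_v(x)=\sum_{t'\in C,\ t\preceq t'\prec r}x_{t'}+\beta\,U^{t}_v(x)\qquad(v\in Q_t).$$
The first property is immediate. For the second, let $v\in Q_t$ and consider three cases.

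(i) Either $v\ne t$ and $x_v\le-\varepsilon$, or $x_u\ge\varepsilon$ for some $u\prec v$ in $Q_t$. Then $k\ge2$, and by induction some label of $Q_t$ gains at least $\beta\cdot\varepsilon\beta^{k-2}$ over $v$.

(ii) $v=t\ne r$ and $x_t\le-\varepsilon$. The lowest member of $C$ strictly above $t$ gains $-x_t\ge\varepsilon$.

(iii) $x_u\ge\varepsilon$ for some $u\prec v$ in another block $Q_{t'}$. Then $t'\prec t$. The difference $U_{t'}-U_t$ is a nonempty sum of coordinates of $x$ at labels above $u$, so it is at least $\varepsilon$. Also $U_v-U_t\le\beta h=\varepsilon/2$, and $v=t$ if $k=1$. So $t'$ gains at least $\varepsilon$ if $k=1$, and at least $\varepsilon/2\ge\varepsilon\beta^{k-1}$ otherwise.

Now take $k=\kappa$, put $x^y_u=\mathbb I(y\in T_u)-\tau$, and define $\ell(v,y)=\alpha-U_v(x^y)/h$. The first property gives $\ell\in[0,1]$. By linearity, $\ell(v,p)=\alpha-U_v(x)/h$ with $x_u=W_u(p)-\tau$. Since $x_r=\alpha>0$, the second property applies to every $\varepsilon$-wrong label and gives the stated margin. For $\kappa=1$, the metric does not involve $\beta$. □

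## B Proof of Lemma 2

*Proof.* Replacing $\ell$ by $d$ changes no regret. Put $e=4\varepsilon\Delta=\tau\theta$, and call a label *near-optimal* if its regret is at most $e$. Any two rows of $d$ differ by at most $\Delta$ in each entry. Hence a label that is optimal at $p'$ is near-optimal at every $p$ within total variation distance $2\varepsilon$ of $p'$.

Write $[v,y]=\tau\delta_v+\alpha\delta_y$. We obtain four facts by applying soundness at a nearby distribution.

**(a)** *For all $v,y$, the label $v$ is near-optimal at $[v,y]$.* At $(\tau+\varepsilon)\delta_v+(\alpha-\varepsilon)\delta_y$, a label not above $v$ has $W\le\alpha-\varepsilon\le\tau-\varepsilon$. Proper ancestors of $v$ are also wrong. So only $v$ can be optimal there.

**(b)** *If $v\preceq u\preceq y$, then $u$ is near-optimal at $[v,y]$.* At $(\tau-\varepsilon)\delta_v+2\varepsilon\delta_u+(\alpha-\varepsilon)\delta_y$, a label not above $u$ has $W\le\tau-\varepsilon$, while $W_u\ge\tau+\varepsilon$. So only $u$ can be optimal there.

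**(c)** *For all $a,b$, some label above both is near-optimal at $[a,b]$.* At $(\tau-\varepsilon)\delta_a+(\alpha-\varepsilon)\delta_b+2\varepsilon\delta_r$, every other label has $W\le\tau-\varepsilon$.

**(d)** *If $s\preceq a$ and $s\preceq b$, then $a$ or $b$ is near-optimal at $\frac12([s,a]+[s,b])$.* Consider $(\tau-\varepsilon)\delta_s+\frac{\alpha+\varepsilon}2(\delta_a+\delta_b)$. A label above neither $a$ nor $b$ has $W\le\tau-\varepsilon$. Both $W_a$ and $W_b$ are at least $\tau+\frac{\alpha-\varepsilon}2\ge\tau+\varepsilon$. So only $a$ and $b$ can be optimal there.

*Parts 1 and 2.* If $v\preceq u$, both labels are near-optimal at $[v,u]$ by (b). Therefore
$$|\alpha\,d(v,u)-\tau\,d(u,v)|\le e.\tag{3}$$
In particular, $|\alpha\,d(u,r)-\tau\phi(u)|\le e$ for every $u$.

At $[v,r]$, the root has risk $\tau\phi(v)$. The label $u$ has risk $\tau d(u,v)+\alpha d(u,r)$, which is within $e$ of $\tau(d(u,v)+\phi(u))$. The root is near-optimal by (b), which gives part 1. If $v\preceq u$, then $u$ is near-optimal by (b), which gives part 2.

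*Part 3.* Take $s\in T_a\cap T_b$. By symmetry, assume that $a$ is the label supplied by (d). Then
$$\big(\ell(a,[s,a])-\ell(s,[s,a])\big)+\big(\ell(a,[s,b])-\ell(s,[s,b])\big)\le2e.$$
The first bracket is at least $-e$ by (a). Using (3), we get
$$\tau d(a,s)+\alpha d(a,b)\le\alpha d(s,b)+3e\le\tau d(b,s)+4e.$$
Parts 1 and 2 give $d(b,s)-d(a,s)\le\phi(a)-\phi(b)+4\theta$. Hence
$$\alpha d(a,b)\le\tau(\phi(a)-\phi(b))+8e.$$
Take $z$ from (c) and compare it with $a$ at $[a,b]$. By part 1,
$$\tau\phi(a)+\alpha\phi(b)-\phi(z)-2\theta\ \le\ \tau d(z,a)+\alpha d(z,b)\ \le\ \alpha d(a,b)+e.$$
The last two displays give $\phi(z)\ge\phi(b)-2\theta-9e\ge\phi(b)-11\theta$. □

## C Proof of Lemma 3

*Proof.* Let
$$C=\{t:\ \phi(u)<\phi(t)-15\theta\text{ for all }u\succ t\}.$$
This set contains $r$. We first show that
$$t\in C,\quad z\notin T_t,\quad T_z\cap T_t\ne\emptyset\quad\Longrightarrow\quad\phi(z)<\phi(t)-4\theta.\tag{4}$$
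Apply Lemma 2(3) to $z$ and $t$, and call the resulting label $z'$. Since $z\notin T_t$, we have $z'\succ t$. Thus $\min\{\phi(z),\phi(t)\}\le\phi(z')+11\theta<\phi(t)-4\theta$, which proves (4).

If two incomparable members of $C$ had overlapping superclasses, (4) would give each a smaller value of $\phi$ than the other. So $C$ is a cut set. Fix a block $Q=Q_t$.

*Part 1.* Let $p$ be supported on $Q$ and let $z$ be optimal at $p$. Soundness gives $W_z(p)>0$, so $z$ is above some member of $Q$. Suppose $z\notin T_t$. By (4) and Lemma 2, every $y\in Q$ satisfies
$$d(z,y)\ge\phi(y)-\phi(z)-2\theta>\phi(y)-\phi(t)+2\theta\ge d(t,y).$$
This contradicts optimality. So $z$ lies between a member of $Q$ and $t$, and $z\in Q$.

*Part 2.* Let $v\in Q$. A label in $Q\setminus\{t\}$ is not in $C$, so it has a proper ancestor at which $\phi$ is smaller by at most $15\theta$. Starting from $v$, move to such ancestors until reaching $t$ or leaving $T_t$. By convexity, all labels visited before the last are in $Q\setminus\{t\}$, so each move is available.

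There are at most $h$ moves. The last label has $\phi\le\phi(t)$, either because it is $t$ or by (4). Hence $\phi(v)\le\phi(t)+15h\theta$, and Lemma 2(2) gives $d(t,v)\le(15h+2)\theta$.

For $u,v\in Q$, compare $u$ with $t$ at $[u,v]$. Fact (a) of Appendix B gives
$$\alpha d(u,v)\le\tau d(t,u)+\alpha d(t,v)+\tau\theta\le(15h+3)\theta\le18h\theta.$$
Substituting $\theta=4\varepsilon\Delta/\tau$ finishes the proof. □

## D Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The lower bound is Lemma 1. Put $\lambda=72h\varepsilon/(\tau\alpha)$. We prove by induction on $k\ge1$ that a metric with margin at least $\gamma>0$, on a hierarchy of height at most $h$ and rank at least $k$, satisfies
$$\gamma\le4\varepsilon\Delta\lambda^{k-1}.$$
Since $\Delta\le1$, the case $k=\kappa$ is the upper bound.

For $k=1$, choose $v\ne r$. It is optimal at $(\tau+\varepsilon)\delta_v+(\alpha-\varepsilon)\delta_r$ and wrong at $(\tau-\varepsilon)\delta_v+(\alpha+\varepsilon)\delta_r$. These distributions are at total variation distance $2\varepsilon$, so $\gamma\le4\varepsilon\Delta$.

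For $k\ge2$, take the cut set of Lemma 3. By Definition 2, some block $Q$ has rank at least $k-1$. Let $p$ be supported on $Q$. A label that is wrong at $p$ in $Q$ is also wrong in $H$, and by Lemma 3(1) its regret is the same in both. So the restriction of $\ell$ to $Q\times Q$ has margin at least $\gamma$. By Lemma 3(2), its largest value of $d$ is at most $\lambda\Delta$. The induction hypothesis gives the claim. □

*Proof of Corollary 1.* On a tree, the metric of Lemma 1 is sound for all small $\varepsilon$, which implies (1).

Conversely, a metric satisfying (1) is sound for every $\varepsilon>0$. Choose $\varepsilon\le\alpha/3$ so small that $\lambda\Delta<\min_{u\ne v}d(u,v)$. All blocks in Lemma 3 are then single labels, so $\kappa\le1$. □

## E Proof of Theorem 2

*Proof.* Both lower bounds use one observation. Let $C$ be a cut set, and let $I$ be a set of labels with greatest element $a$ and least element $s$. The members of $C$ above $s$ form a chain. If they are all above $a$, then $I$ lies in one block. Otherwise let $t$ be the highest of them that is not above $a$. Each label of $I\setminus T_t$ has the same members of $C$ above it as $a$ does. So $I\setminus T_t$ lies in one block.

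*Part 1.* The labels $(v,r_2,\dots,r_m)$, with $v$ in the first tree and $r_i$ the other roots, form a cut set. Its blocks are copies of the product of the other $m-1$ trees. By induction, $\kappa\le m$.

Call $I=\prod_i\{s_i,a_i\}$ a $j$-cube if $s_i\preceq a_i$ for all $i$ and $s_i\ne a_i$ for exactly $j$ indices. Let $j\ge1$ and apply the observation inside any induced subhierarchy containing $I$. If $t$ exists, some coordinate $t_i$ is above $s_i$ but not above $a_i$. Fixing coordinate $i$ to $a_i$ then gives a $(j-1)$-cube disjoint from $T_t$. In either case, some block contains a $(j-1)$-cube.

By induction, an induced subhierarchy containing a $j$-cube has rank at least $j$. The whole product contains an $m$-cube.

*Part 2.* We use a heavy path, as in Sleator and Tarjan (1983). Start at $t_0=r$, and let $t_{i+1}$ be a child of $t_i$ with the largest superclass, until a leaf is reached. This chain is a cut set.

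The block of $t_i$ is a single label unless $t_i$ has a second child $u$. In that case its non-root labels form $T_u\setminus T_{t_{i+1}}$. This set is disjoint from $T_{t_{i+1}}$ and no larger than it, so it has at most $(K-1)/2$ elements. Blocks are convex, so each label still has at most two children within its block. The number of non-root labels is at least halved in each round, which gives the bound.

*Part 3.* Let $D_1$ be a chain of two labels. Form $D_{i+1}$ from two disjoint copies of $D_i$ by adding a new root above both and a new leaf below both. Then $D_j$ has $2^{j+1}-2$ labels and the required degrees.

Let $I$ be a copy of $D_i$, $i\ge2$, arising in the construction of $D_j$. A label outside $I$ that is above the least element of $I$ is above all of $I$. So the label $t$ in the observation, if it exists, is a non-root member of $I$. Then $T_t$ misses one of the two copies of $D_{i-1}$ in $I$. In either case some block contains such a copy, and induction gives $\kappa(D_j)\ge j$. □

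## F Proof of Theorem 3

*Proof.* *Part 1.* This is the standard duality between rewarding a behavior and detecting deviations from it; compare Rahman (2012). Let $\mathcal M$ be the convex hull of the matrices $(\delta_v-\delta_{\sigma(p)})p^\top$, over all pairs with $v$ $\varepsilon$-wrong at $p$.

For every metric, $\ell(v,p)-\ell(\sigma(p),p)\le\mathrm{Regret}_\ell(v,p)$. Hence $\inf_{M\in\mathcal M}\langle\ell,M\rangle\le\gamma$. The minimax theorem for a bilinear function on compact convex sets gives
$$\min_{M\in\overline{\mathcal M}}\ \max_{\ell\in[0,1]^{K\times K}}\langle\ell,M\rangle\le\gamma.$$
The entries of each $M$ sum to zero, so the inner maximum equals $\frac12\|M\|_1$, with the norm taken entrywise. Since $\gamma>0$, some finite convex combination $M=\sum_i\mu_i(\delta_{v_i}-\delta_{\sigma(p_i)})p_i^\top$ has $\frac12\|M\|_1\le2\gamma$.

Give input $i$ probability $\mu_i$ and conditional distribution $p_i$, and set $g(i)=v_i$. The difference of the two confusion matrices is $M$.

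*Part 2.* Halve the input probabilities from part 1. For each pair $(v,y)$, add an input with probability $1/(2K^2)$ and conditional distribution $(\tau+\varepsilon)\delta_v+(\alpha-\varepsilon)\delta_y$. Every label except $v$ is wrong at this input, so $f$ predicts $v$. Let $g$ do the same.

Every entry of both confusion matrices is now at least $(\alpha-\varepsilon)/(2K^2)\ge\alpha/(3K^2)$, and their $\ell_1$ distance is at most $2\gamma$. Their $\chi^2$ divergence, and hence their KL divergence, is at most $12K^2\gamma^2/\alpha$.

A successful test requires total variation distance at least $\frac13$ between the two $N$-sample laws. Pinsker's inequality gives $12NK^2\gamma^2/\alpha\ge\frac29$, as claimed. □

## G Proof of Theorem 4

*Proof.* In this appendix, "wrong" refers to the level rule.

*Part 1.* Put $w_0=0$ and $w_j=(\varepsilon/2)^{h-j}$ for $1\le j\le h$. Define
$$\ell(v,y)=\alpha-w_{\mathrm{Lev}(v)}\big(\mathbb I(y\in T_v)-\tau\big)\in[0,1].$$
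If $W_v\le\tau-\varepsilon$, the root beats $v$ by at least $w_1\varepsilon$. If a label $u$ of higher level has $W_u\ge\tau+\varepsilon$, it beats $v$ by at least $w_{\mathrm{Lev}(u)}\varepsilon-w_{\mathrm{Lev}(v)}$. This is at least $w_1\varepsilon$ when $v=r$, and at least $w_{\mathrm{Lev}(v)}\ge w_1$ otherwise.

*Part 2.* Let $\ell$ have margin $\gamma>0$. As before, $d(u,y)=\ell(u,y)-\ell(y,y)\ge0$. Let $\Delta_i$ be the maximum of $d$ over pairs of labels of level at most $i$.

Fix $1\le i<m$ and a non-root label $b$ of level at most $i$. Let $a$ be the label of level $i+1$ on the other path. For $0\le s\le\alpha$, put
$$p_s=\tau\delta_a+s\delta_b+(\alpha-s)\delta_r,$$
$$F(s)=\ell(r,p_s)-\ell(a,p_s),\qquad G(s)=\ell(r,p_s)-\ell(b,p_s).$$
Moving mass at most $2\varepsilon$ among $a,b,r$ changes the risk difference of any two of these labels by at most $e=4\varepsilon\Delta_{i+1}$. Each move below leaves exactly one label that is not wrong, and that label must be optimal.

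| Start | Move | Optimal label | Consequence |
|---|---|---|---|
| $p_0$ | $\varepsilon$ from $r$ to $a$ | $a$ | $F(0)\ge-e$ |
| $p_\tau$ | $\varepsilon$ from each of $a,b$ to $r$ | $r$ | $F(\tau)\le e$ |
| $p_\tau$ | $\varepsilon$ from $a$ to $b$ | $b$ | $G(\tau)\ge-e$ |
| $p_\alpha$ | $\varepsilon$ from $b$ to $a$ | $a$ | $G(\alpha)\le F(\alpha)+e$ |

Since $F$ is affine and $\alpha>\tau$, we have $F(\alpha)\le e+2e(\alpha-\tau)/\tau$. Therefore
$$G(\alpha)-G(\tau)\le3e+\frac{2e(\alpha-\tau)}\tau\le\frac{2e}\tau.$$
The slope of $G$ is $d(r,b)+d(b,r)$, and $\alpha-\tau=1-2\tau$. So every $b$ of level at most $i$ has
$$d(r,b)\le B:=\frac{2e}{\tau(1-2\tau)}.$$

Now let $u,v$ have level at most $i$. At $(\alpha+\varepsilon)\delta_u+(\tau-\varepsilon)\delta_v$, every label except $u$ is wrong. Comparing $u$ with $r$ gives $(\tau-\varepsilon)d(u,v)\le B$. Hence
$$\Delta_i\le\frac{2B}\tau=\frac{16\varepsilon}{\tau^2(1-2\tau)}\Delta_{i+1}.$$

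Finally, let $b$ have level 1. It is optimal at $(\tau+\varepsilon)\delta_b+(\alpha-\varepsilon)\delta_r$. At $(\tau-\varepsilon)\delta_b+(\alpha+\varepsilon)\delta_r$, it is wrong and $r$ is optimal. So $\gamma\le4\varepsilon\Delta_1$. Together with $\Delta_m\le1$, this proves part 2.

*Part 3.* Let $z$ be the added label and put $\rho=3\alpha/2$. For a distribution $q$ on $V_m$, let $p=(1-\rho)\delta_z+\rho q$. Then $W_z(p)=\tau-\alpha/2$, so $z$ is wrong at $p$. Every $v\in V_m$ satisfies
$$W_v(p)-\tau=\rho\big(W_v(q)-\tfrac13\big).$$
Suppose $\ell$ has margin $\gamma>0$ on $O_m$. Then $(1-\rho)\ell(v,z)+\rho\,\ell(v,y)$ is a metric on $V_m$ with margin at least $\gamma$, for accuracy $\frac13$ and tolerance $\varepsilon/\rho\le\frac16$. Part 2 gives
$$\gamma\le\frac{8\varepsilon}{3\alpha}\Big(\frac{288\varepsilon}\alpha\Big)^{m-1}\le\Big(\frac{288\varepsilon}\alpha\Big)^{m}.\qquad\square$$

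## H Proof of Theorem 5

*Proof.* *Upper bound.* Let $m=\lfloor1/(16\varepsilon)\rfloor$. The bound is trivial for $m=0$, so assume $\varepsilon\le\frac1{16}$. Let $\ell$ have margin $\gamma>0$. For a set $S$ of size $1\le k\le m$ and a class $j\notin S$, define two distributions, each uniform within the three listed groups.

| | Mass of $S$ | Mass of $j$ | Mass of the rest |
|---|---|---|---|
| $P^+$ | $\tau+\varepsilon$ | $6\varepsilon$ | $\alpha-7\varepsilon$ |
| $P^-$ | $\tau-2\varepsilon$ | $3\varepsilon$ | $\alpha-\varepsilon$ |

The last group has $n-k-1\ge1/(2\varepsilon)$ classes, so each has mass at most $\varepsilon$. Each class of $S$ has mass at least $8\varepsilon$ under $P^+$ and at least $6\varepsilon$ under $P^-$.

Consider $S$ under $P^+$, or $S\cup\{j\}$ under $P^-$. In each case the set has mass $\tau+\varepsilon$, and each of its classes outweighs each outside class by at least $2\varepsilon$. Every other set of at most the same size therefore has mass at most $\tau-\varepsilon$. Every larger set is wrong because of its size. So this set beats every other set by at least $\gamma$.

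These inequalities are linear in $\ell$ and hold for all $S$ and $j$. They survive averaging $\ell$ over all permutations of the classes. The averaged metric has the form
$$\bar\ell(S,y)=b_{|S|}-a_{|S|}\,\mathbb I(y\in S),\qquad a_1\le1.$$
Comparing $S$ with another $k$-set under $P^+$ gives $a_k\ge\gamma$. Comparing $S$ with $S\cup\{j\}$ under both distributions gives
$$b_k-a_k(\tau+\varepsilon)\le b_{k+1}-a_{k+1}(\tau+7\varepsilon),$$
$$b_{k+1}-a_{k+1}(\tau+\varepsilon)\le b_k-a_k(\tau-2\varepsilon).$$
Adding them yields $a_{k+1}\le a_k/2$. Thus $\gamma\le a_m\le2^{1-m}$.

*Lower bound.* Put $L=\lceil2/\varepsilon\rceil$ and $w_k=\binom{k+L}{k}^{-1}$, so that $w_{k-1}=(1+L/k)w_k$. Define
$$\ell(S,y)=\alpha-w_{|S|}\big(\mathbb I(y\in S)-\tau\big)\in[0,1].$$
If $p(S)\le\tau-\varepsilon$, the set of all classes beats $S$ by at least $w_n\varepsilon\ge w_n/n$.

Suppose instead that $|S|=k$ and a smaller set has mass at least $\tau+\varepsilon$. Let $S'$ consist of the $k-1$ most probable classes, and put $x=p(S')-\tau\ge\varepsilon$. The $k$-th largest probability is at most $1/k$, so $p(S)\le p(S')+1/k$. Therefore
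$$\ell(S,p)-\ell(S',p)\ge w_k\Big[\Big(1+\frac Lk\Big)x-x-\frac1k\Big]\ge\frac{w_k}k\ge\frac{w_n}n.$$
Since $w_n\ge2^{-n-L}$, the bound follows. □
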